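# SFedCal: Streaming Federated Learning without an Error Floor, at a Near-Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming Federated Learning (FL), each client trains on a buffer whose contents change as data arrive from different latent states. The convergence theorem of SFedPO bounds the squared gradient norm after $R$ rounds by $O(R^{-1/2})$ plus a strictly positive constant. We remove that constant and determine the best possible rate up to a logarithmic factor. For every fixed sampling strategy that covers all states, the minimax error for large $R$ is of order $\sqrt{L\Delta\sigma^2\kappa/R}$, up to a factor that is polylogarithmic in the system parameters and independent of $R$. Here $\kappa$ is an explicit functional of the target weights and of the second moments of the buffer compositions. The upper bound is attained by a new method, SFedCal, which needs neither a heterogeneity assumption nor a prediction oracle. The lower bound holds for all randomized algorithms. We also find the exact worst-case floor of SFedPO itself.

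## 1 Introduction

Federated Learning (McMahan et al., 2017) trains one model on data that remain with the clients. When data arrive as a stream and storage is limited, each client keeps a buffer and gradually overwrites it. The buffer is then a random, time-dependent mixture of the distributions the client has met. The learning objective is a fixed and usually different mixture.

SFedPO (Anonymous, 2026) gives a tractable model of this situation. Under smoothness, bounded variance and two uniform heterogeneity bounds, its Theorem 1 yields

$$\min_r \mathbb E\|\nabla F(x^{(r)})\|^2\le O(R^{-1/2})+\epsilon_0 .$$

The residual $\epsilon_0$ is positive for every sampling strategy and all aggregation weights. SFedPO uses predicted state frequencies to reduce it. This leaves a basic question open: *is the floor inherent to training on such buffers, and if not, how fast can the error vanish?*

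There are two obstacles. First, the target may lie outside the convex hull of the clients' average buffers, so no choice of client weights is unbiased. Second, a gradient drawn from a buffer does not reveal which state produced it. We overcome both by using the fluctuations of the buffers, which the earlier analysis counts as error, to separate the states. Our contributions are as follows.

- **No floor.** SFedCal converges at rate $R^{-1/2}$ for every sampling strategy that covers all states. It assumes only smoothness and bounded variance, and each participant uploads one model-sized vector per round (Theorems 1(a) and 3).
- **A lower bound for each strategy.** No algorithm improves the leading term by more than a factor $O(K^{3/2})$, where $K$ is logarithmic in the system parameters and independent of $R$ (Theorem 1(b)).
- **The exact floor of SFedPO.** It is at most $\epsilon_0/30$, and it vanishes exactly when the aggregate average buffer equals the target (Theorem 2).
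- **No oracle.** The rate is attainable without knowing the state frequencies. At the sampling budget $1/2$ used in SFedPO's experiments, perfect predictions can improve $\kappa$ by a factor of at most 8 (Theorem 4).

## 2 Related Works

The closest work falls into three groups.

**Federated Learning on Data Streams.** Marfoq et al. (2023) and Zhao & Liang (2026) study memory management for stationary streams. Huynh et al. (2025) prove linear speedup for Markovian streams when the target is the average of the clients' stationary laws. Their bounds contain a term that decreases with the number of local samples but not with the number of rounds. Wang & Ji (2022; 2024) and Xiang et al. (2026) handle irregular participation when each client has a fixed objective. These results do not cover a target that differs from every weighted average of the clients' long-run distributions.

**Reweighting toward a Target.** FedPALS (Listo Zec et al., 2024) is unbiased when the target lies in the convex hull of the client distributions. Signed least-squares weights for known mixing proportions are classical (Maiboroda & Sugakova, 2012). Our sequential weights adapt the residual recursion of Deshpande et al. (2018). Least-squares reweighting has variance factor $\bar\kappa=w^\top J^{-1}w$ in the notation below. Its diagonal case governs Malenia SGD (Tyurin & Richtárik, 2023), which is optimal when only the global objective is assumed smooth. We show that, when each state's loss is smooth, the right quantity is $\kappa$, which can be arbitrarily smaller than $\bar\kappa$. To attain it we use a dyadic decomposition from real interpolation (Bergh & Löfström, 1976) and refresh smoother components less often, as in gradient sliding (Lan & Ouyang, 2022).

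**Nonconvex Lower Bounds.** Chain constructions go back to Carmon et al. (2020). Arjevani et al. (2023) prove the bound $\Omega(\sqrt{L\Delta\sigma^2/Q})$ for $Q$ queries to a single distribution, and we borrow their idea of a smooth tail cutoff. A chain of gated blocks with weakly revealed sign vectors, of the form used here, appears in Peng et al. (2026) for finite sums. Our addition is a family of state distributions for which the information in one draw is quadratic in the buffer composition. This is what makes the lower bound depend on the sampling strategy.

## 3 Problem Formulation

### 3.1 Modeling Dynamic Data Distributions

We use the model of SFedPO, with the conventions of its proof. There are $N$ clients and $M$ states with distributions $\mathcal D_1,\dots,\mathcal D_M$. In each round $r$, client $n$ joins the active set $S_r$ independently with probability $q_n>0$ and then takes $T$ steps. Idle clients keep their buffers unchanged.

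A buffer is a distribution $\sum_m u_m\mathcal D_m$, and we call the probability vector $u$ its *composition*. At each step, the client observes an independent state $m\sim\pi_n$ and sets

$$u^{(r)}_{n,t}=(1-\alpha_{n,m})\,u^{(r)}_{n,t-1}+\alpha_{n,m}\,e_m. \tag{1}$$

The numbers $\alpha_{n,m}\in[0,1]$ form the *sampling strategy*. We take the initial compositions as known, for example because each buffer is first filled from one observed state. Each client can then track its composition. Write

$$\alpha_n=\sum_m\pi_{n,m}\alpha_{n,m}>0,\qquad \underline\alpha=\min_n\alpha_n,\qquad z_{n,m}=\frac{\pi_{n,m}\alpha_{n,m}}{\alpha_n}.$$

Here $\alpha_n$ is the sampling budget and $z_n$ is the stationary mean of (1).

A strategy is *covering* if every state $m$ has $z_{n,m}>0$ for some $n$. Some such condition is necessary, since the loss of a state that appears in no buffer is never observed.

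Let $\Sigma_n$ be the stationary value of $\mathbb E[uu^\top]$ for client $n$. Lemma 1 gives it in closed form. Define

$$J_r=\sum_{n\in S_r}\sum_{t=1}^T u^{(r)}_{n,t}u^{(r)\top}_{n,t},\qquad J=T\sum_n q_n\Sigma_n .$$

For a covering strategy, $J$ is positive definite by Lemma 1.

### 3.2 Federated Training Process

Let $F_m(x)=\mathbb E_{\xi\sim\mathcal D_m}f(x;\xi)$ for $x\in\mathbb R^d$, and put $F_v=\sum_m v_mF_m$ for $v\in\mathbb R^M$. The objective is $F=F_w$ for a given probability vector $w$. The initial point satisfies $F(x^{(1)})-\inf F\le\Delta$.

At each step, an active client chooses a point $x$ and receives $g=\nabla f(x;\xi)$, where $\xi$ is drawn afresh from its buffer. A minibatch average is also allowed. An *algorithm* is any randomized rule that chooses these points and an output $\hat x$ from the compositions and the earlier gradients.

SFedPO runs local SGD with step size $\eta$ from $x^{(r)}$. For a probability vector $(p_n)$, its analyzed update (Eq. (29) of that paper) is

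$$x^{(r+1)}=x^{(r)}-\eta\sum_{n\in S_r}p_n\sum_{t=1}^T g^{(r)}_{n,t}. \tag{2}$$

## 4 Theoretical Analysis

The theorem of SFedPO uses four assumptions. Our algorithm needs only the first two.

**Assumption 1.** Every $F_m$ is $L$-smooth.

**Assumption 2.** Given the past and the current composition $u$, a gradient queried at $x$ has mean $\nabla F_u(x)$ and variance at most $\sigma^2$.

**Assumption 3.** For some $G>0$ and all $x$, $\sum_m\|\nabla F_m(x)\|^2\le G$.

**Assumption 4.** For some $d_m>0$ and all $x$ and $m$, $\|\nabla F_m(x)-\nabla F(x)\|^2\le d_m$.

For a positive definite matrix $P$, define

$$\kappa(P)=\max_{\|\lambda\|_\infty=1}\frac{\langle w,\lambda\rangle^3}{\lambda^\top P\lambda},\qquad \bar\kappa(P)=w^\top P^{-1}w,\qquad K(P)=1+\Big\lceil\log_2\frac{\bar\kappa(P)}{\kappa(P)}\Big\rceil. \tag{3}$$

Cauchy–Schwarz and $|\langle w,\lambda\rangle|\le1$ give $\kappa(P)\le\bar\kappa(P)$. Taking $\lambda=\mathbf 1$ gives $\kappa(J)\ge1/(T\sum_nq_n)$. Hence $K(J)\le2+\log_2\big(T\sum_nq_n/\lambda_{\min}(J)\big)$.

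Our main result follows. In it, $c$ and $C$ are positive absolute constants.

**Theorem 1 (Near-minimax rate).** *Fix a covering strategy and $L,\Delta,\sigma>0$. Let $\kappa=\kappa(J)$ and $K=K(J)$. The following hold for all sufficiently large $R$.*

*(a) Under Assumptions 1 and 2, the output of SFedCal after $R$ rounds satisfies*

$$\mathbb E\|\nabla F(\hat x)\|^2\le114\,K^{3/2}\sqrt{\frac{L\Delta\sigma^2\kappa}{R}}+O\Big(\frac{\ln R}{R}\Big).$$

*(b) Fix any $d_m>0$ and $G\ge CML\Delta$. For every algorithm there is an instance satisfying Assumptions 1–4 on which*

$$\mathbb E\|\nabla F(\hat x)\|^2\ge c\sqrt{\frac{L\Delta\sigma^2\kappa}{R}} .$$

*The threshold on $R$ depends only on the system parameters and on $L,\Delta,\sigma,(d_m)$.*

*Proof.* Part (a) is Theorem 3 with $P=J/2$, which also makes the lower-order term explicit. Part (b) is proved in Appendix C. □

The lower bound holds even if the clients communicate after every step and know all future compositions.

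We next show that removing the floor requires changing the update (2). Let $\bar q=\sum_np_nq_n$ and $\bar z=\sum_np_nq_nz_n/\bar q$. The residual in Theorem 1 of SFedPO satisfies

$$\epsilon_0\ge\frac{30}{\bar q}\sum_np_nq_n\Big[(1-\gamma_n)\sum_mz_{n,m}d_m+2G\gamma_n\|z_n-w\|^2\Big]>0, \tag{4}$$

where $\gamma_n=\frac1T\sum_{t=1}^T(1-\alpha_n)^t\in[0,1)$. Define

$$\mathcal A=\{a\in\mathbb R^M:\ \|a\|^2\le G,\ (a_m-\langle w,a\rangle)^2\le d_m\ \text{for all }m\},$$

$$\Phi=\big(\max\{\langle w,a\rangle:\ a\in\mathcal A,\ \langle\bar z,a\rangle\le0\}\big)^2 .$$

**Theorem 2 (Exact floor of SFedPO).** *Consider update (2) under Assumptions 1–4.*

*(a) There is $\vartheta\ge0$, depending only on $(\mathcal A,w,\bar z)$, such that for all $\eta>0$ and all $R$,*

$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(x^{(r)})\|^2\le\Phi+\frac{2\vartheta}{\bar q}\Big[\frac{\Delta}{\eta TR}+L\eta(G+\sigma^2)\Big(\frac{3T}2+\frac4{\underline\alpha}\Big)+\frac{4G}{\underline\alpha TR}\Big].$$

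*(b) Let $\sigma>0$, $\Delta\ge G/L$ and $\varepsilon>0$. Some one-dimensional instance with minibatch gradients has*

$$\liminf_{\eta\to0}\ \inf_r\ \mathbb E\|\nabla F(x^{(r)})\|^2\ge\Phi-\varepsilon .$$

*(c) We have $\Phi\le\epsilon_0/30$. Moreover, $\Phi=0$ if and only if $\bar z=w$.*

*Proof.* The argument is in Appendix D. □

## 5 The SFedCal Framework

SFedCal takes a positive definite matrix $P$ and an epoch length $\tau$ such that

$$\mathbb E\Big[\sum_{s=r+1}^{r+\tau}J_s\,\Big|\,\mathcal H_r\Big]\succeq\tau P\qquad\text{for all }r\ge0, \tag{5}$$

where $\mathcal H_r$ is the history through round $r$. By Lemma 1, (5) holds whenever $P\preceq J/2$ and

$$\tau\ge\tau_0:=\Big\lceil\frac{6\sum_n\alpha_n^{-1}}{\lambda_{\min}(J)}\Big\rceil .$$

Write $\|v\|_*^2=v^\top P^{-1}v$ and $B=NT\max_m(P^{-1})_{mm}$. In the algorithm and its analysis, $\kappa=\kappa(P)$ and $K=K(P)$. The method has two modules.

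**Residual-Calibrated Aggregation (RCA).** The routine $\mathrm{RCA}(x,v,h)$ estimates $\nabla F_v(x)$ in $2h$ epochs of $\tau$ rounds each. It keeps track of the part $\rho_i$ of $v$ that has not yet been represented. Start from $\rho_0=v$. In epoch $i=0,\dots,2h-1$:

1. The server broadcasts $x$ and $\theta_i=\mu_iP^{-1}\rho_i/\tau$, where $\mu_i=1/\max\{B,(h-i)/2\}$.
2. In each round, every active client queries its $T$ gradients at $x$. It uploads $\sum_t\langle\theta_i,u_t\rangle g_t$ and $\sum_t\langle\theta_i,u_t\rangle u_t$.
3. The server subtracts all uploads of the second kind from $\rho_i$ to obtain $\rho_{i+1}$.

The routine returns the sum of all uploads of the first kind. The weights $\langle\theta_i,u_t\rangle$ may be negative. Each message contains $d+M$ numbers.

**Multiscale Target Splitting (MTS).** A part of $w$ with small $\ell_1$ norm has a slowly changing gradient, so its estimate can be reused. For $0\le j<K$, let

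$$v^{[j]}=\arg\min\{\|v\|_*:\ \|w-v\|_1\le2^{-j}\}.$$

Set $v^{[K]}=w$ and $w^{[j]}=v^{[j+1]}-v^{[j]}$. Since $v^{[0]}=0$, we have $w=\sum_{j<K}w^{[j]}$.

**Algorithm 1 (SFedCal).** Set $x_0=x^{(1)}$, $\gamma=1/(4KL)$ and

$$H=\Big\lceil\frac1\tau\sqrt{\frac{\sigma^2\kappa R}{KL\Delta}}+3B\ln R\Big\rceil .$$

Let $I$ be the largest multiple of $2^{K-1}$ with $2KH\tau I\le R$. For $k=0,\dots,I-1$:

1. For each $j<K$ such that $2^j$ divides $k$, in turn, set $\hat g^{[j]}\leftarrow\mathrm{RCA}(x_k,w^{[j]},2^jH)$.
2. Set $\hat g_k=\sum_j\hat g^{[j]}$ and $x_{k+1}=x_k-\gamma\hat g_k$.

Output $\hat x$ chosen uniformly from $x_0,\dots,x_{I-1}$.

Each level $j$ uses $2H\tau I$ rounds, so the total is at most $R$.

**Theorem 3 (Finite-time guarantee).** *Let Assumptions 1 and 2 and condition (5) hold. Put $\Lambda=\|P\|\kappa$ and $G_0=\sum_m\|\nabla F_m(x^{(1)})\|^2$. If $R\ge\max\{3,\ M\Lambda,\ 2^KKH\tau\}$, then*

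$$\mathbb E\|\nabla F(\hat x)\|^2\le80\sqrt{\frac{K^3L\Delta\sigma^2\kappa}{R}}+\frac{128K^2L\Delta\,\tau B\ln R}{R}+\frac{24K^2\Lambda G_0}{R^3}.$$

*Proof.* The argument is in Appendix B. □

Heterogeneity enters only through the gradients at the initial point, and only at order $R^{-3}$. The proof uses the law of the states and of participation only through (5). It therefore also covers dependent or nonstationary streams that satisfy (5).

**Practical Implementation without a Prediction Oracle.** The matrix $P$ is needed only to constant accuracy, so it can be measured.

1. Spend the first $\lfloor R/2\rfloor$ rounds recording the clients' state labels, and let $\hat J$ be the average of the matrices $J_r$.
2. Run SFedCal in the remaining rounds with $P=\hat J/3$ and $\tau=\lceil\ln R\rceil$.
3. If $\hat J$ is singular or the size condition of Theorem 3 fails, output $x^{(1)}$ instead.

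**Theorem 4 (Predictions are not needed).** *Let Assumptions 1 and 2 hold, and let the strategy be covering.*

*(a) With probability $1-O(1/R)$ over the first phase, the conditional expectation of $\|\nabla F(\hat x)\|^2$ is at most*

$$C\sqrt{\frac{K(J)^3L\Delta\sigma^2\kappa(J)}{R}}+O\Big(\frac{\ln^2R}{R}\Big)$$

*for large $R$, with $C$ absolute. Under Assumption 3, the same bound holds unconditionally.*

*(b) Let $J^{\rm unif}$ be the matrix of the prediction-free strategy $\alpha_{n,m}=\alpha_n$ with the same budgets. Then $\kappa(J^{\rm unif})\le2\kappa(J)/\underline\alpha^2$.*

*Proof.* The argument is in Appendix E. □

## 6 Examples

We evaluate the rate in three settings.

**Balanced streams.** Suppose $w=\sum_nq_nz_n/\sum_nq_n$. Then $J\mathbf 1=T(\sum_nq_n)w$, so $\kappa=\bar\kappa=1/(T\sum_nq_n)$ and $K=1$. The minimax error is $\Theta\big(\sqrt{L\Delta\sigma^2/(RT\sum_nq_n)}\big)$. This is full linear speedup, however much the clients differ.

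**A target outside the convex hull.** Let every client have $q_n=q$, $\pi_n=(\frac12,\frac12)$ and $\alpha_{n,m}=\alpha$, and let $w=(\frac34,\frac14)$. Then $\Phi>0$ for all aggregation weights. Lemma 1 and the choice $\lambda=(1,-1)$ give

$$\frac{2-\alpha}{8\alpha NqT}\le\kappa\le\bar\kappa=\frac{2+3\alpha}{4\alpha NqT}.$$

Thus $K\le5$, and the minimax error is $\Theta\big(\sqrt{L\Delta\sigma^2/(\alpha NqTR)}\big)$ with absolute constants. Slower buffer turnover provably slows learning, because it suppresses the fluctuations that distinguish the states.

**A rare state.** Let $N=T=q_1=1$ and $\alpha_{1,m}=1$. Take $\pi_1=(1-\varepsilon^3,\varepsilon^3)$ and $w=(1-\varepsilon,\varepsilon)$ with $\varepsilon\le\frac12$. Then $J=\mathrm{diag}(\pi_1)$, and importance weighting has variance factor $\bar\kappa\ge1/\varepsilon$. In contrast, $\langle w,\lambda\rangle^3\le4(\lambda_1^2+\varepsilon^3\lambda_2^2)$ gives $\kappa\le5$. SFedCal therefore replaces the factor $1/\varepsilon$ in the round complexity by $O(\log^3(1/\varepsilon))$.

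## 7 Conclusions

The floor in SFedPO's guarantee can be removed for every covering strategy, and the optimal rate is governed by $\kappa(J)$. Our bounds match up to absolute constants when $\bar\kappa=O(\kappa)$, and up to $O(K^{3/2})$ in general. We have not closed this gap, and we do not claim that the lower-order terms are optimal.

As in SFedPO, a buffer is treated as a distribution that supplies fresh gradients. The lower bound concerns this form of access. It does not apply to clients that tag stored samples and draw them by state.

## Appendix

## A Notations and Technical Lemmas

Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. Auxiliary symbols are local to each proof. We use two facts throughout: $\nabla F_v$ is $L\|v\|_1$-Lipschitz, and $\|\nabla F_v(x)\|^2\le\|v\|^2\sum_m\|\nabla F_m(x)\|^2$.

**Lemma 1 (Buffer statistics).** *Let $c_{n,m}=\pi_{n,m}\alpha_{n,m}^2$ and $c_n=\sum_mc_{n,m}$. Then*

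$$\Sigma_n=z_nz_n^\top+\frac{\sum_mc_{n,m}(e_m-z_n)(e_m-z_n)^\top}{2\alpha_n-c_n},\qquad \frac{\mathrm{diag}(c_{n,\cdot})}{2\alpha_n}\preceq\Sigma_n\preceq\mathrm{diag}(z_n). \tag{6}$$

*Moreover, for all $r\ge0$ and $\ell\ge1$,*

$$\Big\|\mathbb E\Big[\sum_{s=r+1}^{r+\ell}J_s\,\Big|\,\mathcal H_r\Big]-\ell J\Big\|_F\le C_{\rm mix}:=3\sum_n\alpha_n^{-1}. \tag{7}$$

*Proof.* Drop the index $n$. Two copies of (1) driven by the same states are at expected distance at most $\sqrt2(1-\alpha)^t$ after $t$ steps. The chain is Feller on a compact set, so it has a stationary law, and this coupling makes that law unique. Its mean is $z$, because

$$\mathbb E[u_t-z\mid u_{t-1}]=(1-\alpha)(u_{t-1}-z). \tag{8}$$

If the new state is $m$, then $u_t-z=(1-\alpha_m)(u_{t-1}-z)+\alpha_m(e_m-z)$. In stationarity the cross terms have mean zero. The covariance $V$ therefore solves

$$V=(1-2\alpha+c)V+\sum_mc_m(e_m-z)(e_m-z)^\top,$$

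which gives the formula in (6).

For the lower bound, note that $0<c\le\alpha$. With $\bar\lambda=\langle z,\lambda\rangle$, Cauchy–Schwarz gives

$$\lambda_m^2\le2\alpha\Big[\frac{\bar\lambda^2}{c}+\frac{(\lambda_m-\bar\lambda)^2}{2\alpha-c}\Big].$$

Multiply by $c_m$ and sum over $m$. The upper bound follows from $\langle u,\lambda\rangle^2\le\sum_mu_m\lambda_m^2$.

For (7), start an independent stationary copy $u'$ of each buffer after round $r$, driven by the same participation and states. These copies contribute exactly $\ell J$ in expectation. Since $\|uu^\top-u'u'^\top\|_F\le2\|u-u'\|$, client $n$ contributes a total expected discrepancy of at most $2\sqrt2\sum_{t\ge1}(1-\alpha_n)^t\le3/\alpha_n$. □

**Lemma 2 (Splitting).** *For $0\le j<K$, we have $\|w^{[j]}\|_1\le\frac32\,2^{-j}$ and $\|w^{[j]}\|_*^2\le3\cdot2^j\kappa$.*

*Proof.* The first bound is the triangle inequality.

For the second, fix $j<K$ with $v=v^{[j]}\ne0$. Put $\lambda=P^{-1}v$ and $a=\|v\|_*^2=\langle\lambda,v\rangle=\lambda^\top P\lambda$. By first-order optimality, $v$ minimizes $\langle\lambda,\cdot\rangle$ over the $\ell_1$ ball of radius $2^{-j}$ around $w$. Hence $\langle w,\lambda\rangle=a+2^{-j}\|\lambda\|_\infty$, and

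$$\kappa\ge\frac{(a+2^{-j}\|\lambda\|_\infty)^3}{\|\lambda\|_\infty\,a}\ge3a\,2^{-j}.$$

Also $\|v^{[K]}\|_*^2=\bar\kappa(P)\le2^{K-1}\kappa$. Thus $\|v^{[j]}\|_*^2\le2^{j-1}\kappa$ for all $j\le K$. It follows that $\|w^{[j]}\|_*^2\le(1+2^{-1/2})^22^j\kappa\le3\cdot2^j\kappa$. □

**Lemma 3 (Calibration).** *Assume (5). The output of $\mathrm{RCA}(x,v,h)$ equals*

$$\nabla F_v(x)-\nabla F_{\rho_{2h}}(x)+\sum\langle\theta,u\rangle\big(g-\nabla F_u(x)\big), \tag{9}$$

*where the sum runs over all queries of the call. The weights $\langle\theta,u\rangle$ are bounded. Conditionally on the history before the call,*

$$\mathbb E\sum\langle\theta,u\rangle^2\le\frac{4\|v\|_*^2}{\tau h},\qquad \mathbb E\|\rho_{2h}\|_*^2\le e^{-h/B}\|v\|_*^2 .$$

*Proof.* Identity (9) follows from $\sum\langle\theta,u\rangle u=v-\rho_{2h}$.

Let $A_i=\tau^{-1}\sum uu^\top$, summed over epoch $i$. By convexity, $u^\top P^{-1}u\le\max_m(P^{-1})_{mm}$, so $\mathrm{tr}(P^{-1}A_i)\le B$. Consequently $A_i\preceq BP$ and $A_iP^{-1}A_i\preceq BA_i$. Together with (5), this also gives $B\ge1$.

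Put $\phi_i=P^{-1}\rho_i$ and $a_i=\phi_i^\top A_i\phi_i$. Since $\rho_{i+1}=\rho_i-\mu_iA_i\phi_i$ and $\mu_iB\le1$,

$$\|\rho_{i+1}\|_*^2\le\|\rho_i\|_*^2-2\mu_ia_i+\mu_i^2Ba_i\le\|\rho_i\|_*^2-\mu_ia_i. \tag{10}$$

In particular, the weights are bounded. By (5), the conditional mean of $a_i$ at the start of epoch $i$ is at least $\|\rho_i\|_*^2$. So $E_i=\mathbb E\|\rho_i\|_*^2$ satisfies $E_{i+1}\le(1-\mu_i)E_i$. The last $h$ epochs have $\mu_i=1/B$, which proves the residual bound.

The squared weights in epoch $i$ sum to $\mu_i^2a_i/\tau$. By (10), the expectation of this sum is at most $\mu_i(E_i-E_{i+1})/\tau$.

Set $\mu_{2h}=1/B$. We have $1/\mu_{i+1}\ge1/\mu_i-\frac12$, and therefore

$$(2\mu_{i+1}-\mu_i)E_{i+1}\le\mu_i\,\frac{1+\mu_i/2}{1-\mu_i/2}\,(1-\mu_i)E_i\le\mu_iE_i .$$

Equivalently, $\mu_i(E_i-E_{i+1})\le2(\mu_iE_i-\mu_{i+1}E_{i+1})$. Summing over $i$ and using $\mu_0\le2/h$ proves the weight bound. □

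## B Proof of Theorem 3

Let $S=\sum_{k<I}\mathbb E\|\hat g_k\|^2$. It is finite, because the weights are bounded and the gradients grow at most linearly. Smoothness gives

$$F(x_{k+1})\le F(x_k)-\frac\gamma2\|\nabla F(x_k)\|^2-\frac\gamma2(1-L\gamma)\|\hat g_k\|^2+\frac\gamma2\|\hat g_k-\nabla F(x_k)\|^2 .$$

Summing over $k$ and using $L\gamma\le\frac14$,

$$\sum_{k<I}\mathbb E\|\nabla F(x_k)\|^2\le8KL\Delta-\frac34S+\sum_{k<I}\mathbb E\|\hat g_k-\nabla F(x_k)\|^2. \tag{11}$$

At step $k$, level $j$ was last refreshed at step $k_j=2^j\lfloor k/2^j\rfloor$. By (9),

$$\hat g_k-\nabla F(x_k)=a_k+\zeta_k-b_k,\qquad a_k=\sum_j\big(\nabla F_{w^{[j]}}(x_{k_j})-\nabla F_{w^{[j]}}(x_k)\big).$$

Here $\zeta_k$ is the sum of the noise terms of the $K$ calls in use, and $b_k$ is the sum of their residual terms.

**Bounding the staleness $a_k$.** By Lemma 2,

$$\|a_k\|\le\frac32L\gamma\sum_j2^{-j}\sum_{l=k_j}^{k-1}\|\hat g_l\| .$$

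Each term in the sum over $j$ is dominated by a moving average of length $2^j$, and moving averages are contractions in $\ell_2$. Hence

$$\sum_k\mathbb E\|a_k\|^2\le\Big(\frac32KL\gamma\Big)^2S=\frac9{64}S .$$

**Bounding the noise $\zeta_k$.** The $K$ calls occupy disjoint, deterministic sets of rounds. Each weight is determined before its gradient is drawn, so the summands are martingale differences. Lemmas 2 and 3 give

$$\mathbb E\|\zeta_k\|^2\le\sigma^2\sum_j\frac{4\cdot3\cdot2^j\kappa}{\tau\,2^jH}=\frac{12K\sigma^2\kappa}{\tau H}.$$

**Bounding the residual $b_k$.** Let $\rho$ be the final residual of a call at level $j$. Since $H/B\ge3\ln R\ge1$, conditionally on the start of the call,

$$\mathbb E\|\rho\|^2\le\|P\|\cdot3\kappa\,2^je^{-2^jH/B}\le3\Lambda R^{-3}.$$

The query point $x_{k_j}$ is known at the start of the call, and

$$\mathbb E\sum_m\|\nabla F_m(x_{k_j})\|^2\le2G_0+2ML^2\,\mathbb E\|x_{k_j}-x_0\|^2\le2G_0+2ML^2\gamma^2IS .$$

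Thus $\mathbb E\|b_k\|^2\le6K^2\Lambda R^{-3}(G_0+ML^2\gamma^2IS)$. Using $KL\gamma=\frac14$, $I\le R/2$ and $M\Lambda\le R$,

$$\sum_k\mathbb E\|b_k\|^2\le\frac{6K^2\Lambda G_0I}{R^3}+\frac3{32}S .$$

**Combining the bounds.** Substitute $\|a_k+\zeta_k-b_k\|^2\le2\|a_k\|^2+4\|\zeta_k\|^2+4\|b_k\|^2$ into (11). The coefficient of $S$ is $-\frac34+\frac9{32}+\frac{12}{32}<0$. Therefore

$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{8KL\Delta}{I}+\frac{48K\sigma^2\kappa}{\tau H}+\frac{24K^2\Lambda G_0}{R^3}.$$

The condition $R\ge2^KKH\tau$ gives $I\ge R/(4KH\tau)$. With $X=\sqrt{\sigma^2\kappa R/(KL\Delta)}$, we have $X\le\tau H\le X+4\tau B\ln R$. The first two terms are therefore at most

$$(32+48)\sqrt{\frac{K^3L\Delta\sigma^2\kappa}{R}}+\frac{128K^2L\Delta\,\tau B\ln R}{R}. \qquad\square$$

## C Proof of Theorem 1(b)

Take $x^{(1)}=0$. Let $\lambda$ attain the maximum defining $\kappa(J)$. Put $\omega=\langle w,\lambda\rangle\in(0,1]$ and $\beta=\lambda^\top J\lambda$, so that $\kappa=\omega^3/\beta$.

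We build a chain of $D$ blocks, each hiding $b$ signs. A query from a buffer $u$ will carry information of order $\delta^2\langle u,\lambda\rangle^2$ about one block. The integers $D,b$ and the bias $\delta\in(0,1]$ are chosen in Section C.4.

### C.1 The Chain

Let $s_1,\dots,s_D$ be independent and uniform in $\{\pm1\}^b$. For $x=(x_1,\dots,x_D)\in(\mathbb R^b)^D$, set

$$\nu(x_i)=\sqrt{1+\|x_i\|^2},\qquad \psi(x_i)=\frac{x_i}{\nu(x_i)},\qquad y_i=\frac{\langle s_i,\psi(x_i)\rangle}{\sqrt b}\in(-1,1),\qquad y_0=1 .$$

Fix a smooth nondecreasing function $\Psi$ with $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[\frac34,\infty)$ and $\Psi'\le8$. Define

$$h(x)=\sum_{i=1}^D\Big[\frac{\nu(x_i)-1}{40}-\Psi(y_{i-1})(1+y_i)\Big].$$

Then $h(0)-\inf h\le2D$.

**Lemma 4.** *If $y_D<\frac34$, then $\|\nabla h(x)\|\ge10^{-3}$.*

*Proof.* Let $i$ be the first index with $y_i<\frac34$. Abbreviate $y=y_i$, $\nu=\nu(x_i)$, $\psi=\psi(x_i)$ and $v=s_i/\sqrt b$. Since $\Psi(y_{i-1})=1$,

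$$\nabla_{x_i}h=\frac\psi{40}-A\,\frac{v-y\psi}{\nu},\qquad A=1+\Psi'(y)(1+y_{i+1})\in[1,17],$$

with $A=1$ if $i=D$. Note that $y^2\le\|\psi\|^2=1-\nu^{-2}$.

If $\nu\ge10$, then

$$\langle\nabla_{x_i}h,\psi\rangle=\frac{1-\nu^{-2}}{40}-\frac{Ay}{\nu^3}\ge0.02475-0.01275=0.012 .$$

If $\nu<10$, use $-\langle\nabla_{x_i}h,v\rangle=A(1-y^2)/\nu-y/40$. For $y\le0$ this is at least $\nu^{-3}>10^{-3}$. For $0<y<\frac34$ it is at least $\frac7{160}-\frac3{160}$. □

### C.2 The State Distributions

Define the cutoffs

$$Z_i=\sum_{l\ge i}(y_l-\tfrac14)_+^2,\qquad \chi_i=\Psi(y_{i-1})\,\Psi(1-16Z_i).$$

The support of $\chi_i$ lies in the closed set $\{y_{i-1}\ge\frac12,\ Z_i\le\frac1{32}\}$. These sets are pairwise disjoint, because for $i<j$ the condition $y_{j-1}\ge\frac12$ forces $Z_i\ge\frac1{16}$.

A sample is $\xi=(k,Y)$. Under $\mathcal D_m$, the index $k$ is uniform in $\{1,\dots,b\}$, and $Y$ is an independent sign with mean $\delta\lambda_m$. Under a buffer with composition $u$, the sign $Y$ thus has mean $\delta\langle u,\lambda\rangle$. Each query uses one sample. The unscaled loss is

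$$\tilde f(x;k,Y)=\omega h(x)+\sum_i\chi_i(x)\Big(\omega y_i-\frac{\sqrt b}{\delta}\,Ys_{i,k}\,\psi_k(x_i)\Big).$$

With $\Xi=\sum_i\chi_iy_i$, taking expectations gives

$$\tilde F_m=\omega h+(\omega-\lambda_m)\Xi,\qquad \sum_mw_m\tilde F_m=\omega h. \tag{12}$$

**Lemma 5.** *There is an absolute constant $\ell_0\ge1$ with the following properties. Each $\tilde F_m$ is $\ell_0$-smooth. Everywhere, $\|\nabla h\|\le\ell_0\sqrt D$ and $\|\nabla\Xi\|\le\ell_0$. Under every mixture, $\nabla\tilde f$ has variance at most $\ell_0^2b/\delta^2$.*

*Proof.* We have $\nabla\nu=\psi$ and $\nabla\psi=(\mathrm{Id}-\psi\psi^\top)/\nu$. So $\nu$, $y_i$ and $\psi_k$ have first and second derivatives bounded by absolute constants, and $\|\nabla y_i\|\le1$. Each summand of $h$ involves at most two consecutive blocks. Hence $h$ is $O(1)$-smooth and $\|\nabla h\|=O(\sqrt D)$.

The function $Z_i$ is separable across blocks. It is therefore $O(1)$-smooth, and $\|\nabla Z_i\|^2\le4Z_i$. The derivatives of $z\mapsto\Psi(1-16z)$ vanish for $z\ge\frac1{32}$. It follows that $\chi_i$ is $O(1)$-Lipschitz and $O(1)$-smooth.

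Near any point, at most one $\chi_i$ is nonzero. So $\Xi$ and $\sum_i\chi_is_{i,k}\psi_k(x_i)$ are also $O(1)$-Lipschitz and $O(1)$-smooth. The claims now follow from (12), from $|\omega-\lambda_m|\le2$, and from the fact that the random part of $\nabla\tilde f$ has norm $O(\sqrt b/\delta)$. □

### C.3 The Cost of One Block

Condition on all participation and states, and on the algorithm's random seed. The queries then have fixed compositions $u_1,\dots,u_Q$ with $Q\le NTR$. Treat the output as query $Q+1$. Put $\iota_t=\delta^2\langle u_t,\lambda\rangle^2$.

Call a point *$i$-blind* if $y_j\le\frac14$ for all $j\ge i$. Let $t_i$ be the index of the first query that is not $i$-blind, or $\infty$ if there is none. With $t_0=1$, we have $t_0\le t_1\le\dots\le t_D$. Define

$$\mathcal E_i=\Big\{t_i<\infty\ \text{ and }\sum_{t_{i-1}\le t<t_i}\iota_t\le\frac b{64}\Big\}.$$

**Lemma 6.** $\Pr(\mathcal E_i)\le\sqrt{(Q+1)D\,e^{-b/64}}$.

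*Proof.* Condition also on $s_{<i}=(s_1,\dots,s_{i-1})$.

*Answers at blind points.* For $j<i$, let $\chi_j'$ be $\chi_j$ with the sum $Z_j$ truncated to $l<i$. At an $i$-blind point, $Z_i$ and $\nabla Z_i$ vanish. Near that point, $\chi_i=\Psi(y_{i-1})$, and $\Psi(y_{j-1})=0$ for all $j>i$. So $\nabla\tilde f$ equals there the gradient of

$$\begin{aligned}&\frac\omega{40}\sum_l(\nu(x_l)-1)-\omega\sum_{j<i}\Psi(y_{j-1})(1+y_j)\\&\quad+\sum_{j<i}\chi_j'\Big(\omega y_j-\frac{\sqrt b}\delta Ys_{j,k}\psi_k(x_j)\Big)-\Psi(y_{i-1})\Big(\omega+\frac{\sqrt b}\delta Ys_{i,k}\psi_k(x_i)\Big).\end{aligned} \tag{13}$$

Call a query *informative* if $y_{i-1}\ge\frac12$. Near an informative query, every $\chi'_j$ vanishes. The gradient of (13) is then a function of $(x,k,U)$ alone, where $U=Ys_{i,k}$. Near any other query, the last term vanishes, and the gradient is a function of $(x,k,Y)$ alone.

*A simulated run.* Answer every query using (13). Stop just before answering an informative query that would raise the total of $\iota_t$ over informative queries above $b/64$. That last query still counts as issued.

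The simulated and true runs issue the same queries up to and including $t_i$, unless the simulation stops earlier. No informative query occurs before $t_{i-1}$. Hence $\mathcal E_i$ implies the event $\mathcal E'$ that the simulation issues a query that is not $i$-blind.

*A reference law.* Record $(k,U)$ at informative queries and $(k,Y)$ at the others. Let $\Pr_0$ be the law in which each $U$ is replaced by an independent fair sign. Under $\Pr_0$, the simulated queries are independent of $s_i,\dots,s_D$. For a fixed point and $j\ge i$, Hoeffding's inequality gives $\Pr_0(y_j>\frac14)\le e^{-b/32}$. Therefore

$$\Pr\nolimits_0(\mathcal E')\le(Q+1)D\,e^{-b/32}.$$

*Change of measure.* The likelihood ratio of the simulation with respect to $\Pr_0$ is

$$\mathcal L=\prod_t\big(1+\delta\langle u_t,\lambda\rangle s_{i,k_t}U_t\big),$$

taken over the answered informative queries. Under $\Pr_0$, each squared factor has conditional mean $1+\iota_t$. Thus $\mathcal L^2/\prod_t(1+\iota_t)$ has mean one. The stopping rule then gives $\mathbb E_0\mathcal L^2\le e^{b/64}$. By Cauchy–Schwarz, $\Pr(\mathcal E')^2\le e^{b/64}\Pr_0(\mathcal E')$. □

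### C.4 Scaling

Choose, in this order,

$$a=\Big(\frac{L\Delta\sigma^2}{2048\,\ell_0^3\,\omega\beta R}\Big)^{1/4},\qquad D=\Big\lceil\frac{512\,\ell_0^2a^2\beta R}{\sigma^2}\Big\rceil,$$

$$b=\big\lceil64\ln\big(16D^3(NTR+1)\big)\big\rceil,\qquad \delta=\frac{\ell_0a\sqrt b}{\sigma}.$$

As $R\to\infty$, we have $a\to0$, $a^2R\to\infty$ and $\delta^2=O(R^{-1/2}\ln R)$. So for large $R$, $\delta\le1$ and $D\le1024\,\ell_0^2a^2\beta R/\sigma^2$. Set

$$f(x;\xi)=\frac{\ell_0a^2}{L}\,\tilde f\Big(\frac{Lx}{\ell_0a};\xi\Big).$$

Lemma 5 and (12) verify the assumptions:

- Each $F_m$ is $L$-smooth.
- The gradient variance is at most $a^2\ell_0^2b/\delta^2=\sigma^2$.
- The initial gap is at most $2D\omega\ell_0a^2/L\le\Delta$.
- $\|\nabla F_m-\nabla F\|\le2\ell_0a$, so Assumption 4 holds for large $R$.
- $\|\nabla F_m\|^2\le2\ell_0^2a^2(\omega^2D+4)\le2\ell_0L\Delta$ for large $R$, so Assumption 3 holds with $C=2\ell_0$.

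By Lemma 6 and the choice of $b$, $\Pr(\bigcup_i\mathcal E_i)\le\frac14$. For $R\ge\tau_0$, (7) gives

$$\mathbb E\sum_{t\le Q}\iota_t\le2\delta^2\beta R\le\frac{Db}{256}.$$

By Markov's inequality, $\sum_t\iota_t\le Db/64$ with probability at least $\frac34$.

If $t_D<\infty$ and no $\mathcal E_i$ occurs, then $\sum_t\iota_t>Db/64$. Hence $t_D=\infty$ with probability at least $\frac12$. In that case the rescaled output has $y_D\le\frac14$, and Lemma 4 applies. Therefore

$$\mathbb E\|\nabla F(\hat x)\|^2\ge\tfrac12\,10^{-6}\,\omega^2a^2=c\sqrt{\frac{L\Delta\sigma^2\,\omega^3}{\beta R}}=c\sqrt{\frac{L\Delta\sigma^2\kappa}{R}} .$$

This expectation includes the random signs, so the bound holds for some fixed choice of them. □

## D Proof of Theorem 2

**Part (a).** The set $\mathcal A$ is convex, compact and has $0$ in its interior. Slater's condition therefore holds, and Lagrange duality provides $\vartheta\ge0$ with

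$$\max_{a\in\mathcal A}\langle w-\vartheta\bar z,a\rangle=\sqrt\Phi. \tag{14}$$

For every $x$ and every unit vector $e$, the vector $(\langle e,\nabla F_m(x)\rangle)_m$ lies in $\mathcal A$. Hence $\|\nabla F-\vartheta\nabla F_{\bar z}\|^2\le\Phi$. With $\phi(x,v)=\langle\nabla F(x),\nabla F_v(x)\rangle$, expanding the square gives

$$\|\nabla F(x)\|^2\le\Phi+2\vartheta\,\phi(x,\bar z). \tag{15}$$

We have $|\phi(x,v)|\le G\|v\|_1$, and $\phi(\cdot,v)$ is $2L\sqrt G\|v\|_1$-Lipschitz.

Put $\Gamma^2=G+\sigma^2$. Every local or global displacement within a round has second moment at most $\eta^2T^2\Gamma^2$. With $V_r=\sum_{n\in S_r}p_n\sum_tu^{(r)}_{n,t}$, smoothness therefore gives

$$\mathbb EF(x^{(r+1)})\le\mathbb EF(x^{(r)})-\eta\,\mathbb E\phi(x^{(r)},V_r)+\tfrac32L\eta^2T^2\Gamma^2. \tag{16}$$

We now use the Poisson-equation method (Benveniste et al., 1990). Let

$$W_r=\sum_np_n\frac{1-\alpha_n}{\alpha_n}\big(u^{(r)}_{n,0}-z_n\big),\qquad\text{so that}\qquad\|W_r\|_1\le\frac2{\underline\alpha}.$$

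Summing (8) over a round gives

$$\mathbb E[V_r+W_{r+1}\mid\mathcal H_{r-1}]=T\bar q\,\bar z+W_r. \tag{17}$$

By (17) and the Lipschitz bound on $\phi$,

$$\mathbb E\phi(x^{(r)},V_r)\ge T\bar q\,\mathbb E\phi(x^{(r)},\bar z)+\mathbb E\phi(x^{(r)},W_r)-\mathbb E\phi(x^{(r+1)},W_{r+1})-\frac{4L\eta T\Gamma^2}{\underline\alpha}.$$

Insert this into (16) and sum over $r$. The terms involving $W$ telescope to at most $4G/\underline\alpha$ in absolute value. Dividing by $\eta T\bar qR$ and applying (15) proves (a).

**Part (b).** We may assume $\Phi>0$. Perturb a maximizer toward a small negative multiple of $\mathbf 1$. This gives $a\in\mathcal A$ with $\langle\bar z,a\rangle<0$, $\langle w,a\rangle>0$ and $\langle w,a\rangle^2\ge\Phi-\varepsilon$.

Start from $x^{(1)}=0$. Let every sample from state $m$ have loss $a_m\varphi(x)$, where

$$\varphi'(x)=\min\{1,(\tfrac32+Lx/\sqrt G)_+\}.$$

Assumptions 1, 3 and 4 hold, and the initial gap is at most $G/L$. Assumption 2 holds for a large enough minibatch.

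Let $X_r$ be the $p$-weighted sum, over the first $r$ rounds, of the minibatch averages of the coefficients $a_m$. This process does not depend on $\eta$. By (17), $X_r-rT\bar q\langle\bar z,a\rangle$ is a martingale with bounded increments plus a bounded term. So $X_r\to-\infty$ and $\sup_rX_r<\infty$ almost surely.

As long as all iterates stay in $[-\sqrt G/(2L),\infty)$, where $\varphi'=1$, we have $x^{(r+1)}=-\eta X_r$. Local iterates lie within $\eta T\sqrt G$ of the global ones. Hence, with probability tending to one as $\eta\to0$, the iterates never leave this half-line. On it, $\|\nabla F\|^2=\langle w,a\rangle^2$.

**Part (c).** The definition of $\Phi$ and Jensen's inequality give

$$\Phi\le\max_{a\in\mathcal A}\langle w-\bar z,a\rangle^2\le\sum_n\frac{p_nq_n}{\bar q}\max_{a\in\mathcal A}\langle w-z_n,a\rangle^2 .$$

Each inner maximum is at most $G\|z_n-w\|^2$. It is also at most $\sum_mz_{n,m}d_m$, because $\langle z_n-w,a\rangle=\sum_mz_{n,m}(a_m-\langle w,a\rangle)$. Comparing with (4) gives $\Phi\le\epsilon_0/30$.

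If $\bar z=w$, then $\Phi=0$. Conversely, if $\Phi=0$, then (14) forces $w=\vartheta\bar z$. Both are probability vectors, so $w=\bar z$. □

## E Proof of Theorem 4

**Part (a).** Let $R_1=\lfloor R/2\rfloor$ and $X_r=J_r-J$, so that $\|X_r\|_F\le2NT$. Applying (7) to the cross terms gives

$$\mathbb E\Big\|\sum_{r\le R_1}X_r\Big\|_F^2\le R_1\big(4N^2T^2+4NTC_{\rm mix}\big).$$

By Markov's inequality, $\|\hat J-J\|\le\lambda_{\min}(J)/2$ with probability $1-O(1/R)$.

On this event, $J/6\preceq P\preceq J/2$. Thus $\kappa(P)\le6\kappa(J)$ and $K(P)\le K(J)+2$, while $B$ and $\Lambda$ are bounded independently of $R$. For large $R$ we have $\tau\ge\tau_0$, so (5) holds conditionally on the first phase. The size condition of Theorem 3 also holds, because $H\tau=O(\sqrt R)$. Theorem 3 now gives the claimed bound.

Under Assumption 3, $\|\nabla F\|^2\le G$ everywhere. The failure event then adds only $O(G/R)$.

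**Part (b).** For any strategy with budgets $\alpha_n$, (6) gives

$$\Sigma_n\preceq\mathrm{diag}(z_n)\preceq\mathrm{diag}(\pi_n)/\alpha_n .$$

For the uniform strategy, (6) gives $\Sigma_n^{\rm unif}\succeq\frac{\alpha_n}2\mathrm{diag}(\pi_n)$. Hence $J^{\rm unif}\succeq\frac{\underline\alpha^2}2J$, and the claim follows from (3). □
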